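\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath}

\newtheorem{theorem}{Theorem}
\newcommand{\occ}{\ensuremath{\mathrm{occ}}}

\begin{document}

\title{Adaptive alphabetic prefix-free coding\\ in $n(H+2)+O(\sigma)$ bits and $O(n+\sigma)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a deterministic word-RAM algorithm for adaptive alphabetic prefix-free coding that stores any string of length $n$ and empirical entropy $H$ over an alphabet of size $\sigma$ in $n(H+2)+O(\sigma)$ bits, and that encodes and decodes in $O(n+\sigma)$ total time. For strings with at most $d\le\min(n,\sigma)$ distinct characters the additive term is $d\lg(\sigma/d)+O(d)$, which for $\sigma\ge3$ is worst-case optimal among deterministic algorithms to within $O(d)$ bits. Thus $H+2+o(1)$ bits and constant amortized time per character suffice whenever $\sigma\in o(n)$, and no deterministic algorithm achieves this compression for a larger range of $\sigma$.
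\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a sender who sees a string $S[1..n]$ over $\{1,\ldots,\sigma\}$ one character at a time and must output a binary codeword for each character before seeing the next. The code may change at every step, but it must be determined by the characters already sent, so that the receiver knows it too. It must be prefix-free, so that the receiver never waits, and alphabetic, meaning that smaller characters get lexicographically smaller codewords, so that encodings sort as the strings do. It is known that such a sender can be forced to spend about $H+2$ bits per character, where
\[H=\sum_{i\,:\,\occ(i,S)>0}\frac{\occ(i,S)}{n}\lg\frac{n}{\occ(i,S)}\,,\]
$\occ(i,S)$ is the number of occurrences of $i$ in $S$ and $\lg=\log_2$. How many bits are needed beyond $n(H+2)$, and does insisting on constant time per character increase that number?

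We call the encoding's length minus $n(H+2)$ its \emph{excess}. Gagie~\cite{Gag21} achieved constant amortized time per character with excess $o(n)+O(\sigma^2\log^2 n)$, for $\sigma\in O(n/\log n)$; this excess is $o(n)$ when $\sigma\in o(n^{1/2}/\log n)$. The smallest earlier bound on the excess that we know of, at any speed, is $O(\sigma\log n)$~\cite{Gag04}. We reduce the excess to $O(\sigma)$, with no dependence on $n$, using $O(n+\sigma)$ total time.

Section~\ref{sec:bounds} surveys the earlier bounds and Section~\ref{sec:algorithm} describes our algorithm. In Section~\ref{sec:analysis} we prove that its excess is at most $d\lg(\sigma/d)+O(d)$ on strings with at most $d\le\min(n,\sigma)$ distinct characters. We also prove that, for $\sigma\ge3$, every deterministic algorithm has excess at least $d\lg(\sigma/d)-7d$ on one of those strings.

Our machine is a word-RAM with multiplication, division and words of $w\in\Omega(\log(n+\sigma))$ bits, $w\ge2$, that reads or writes $O(w)$ consecutive bits of the encoding in constant time. The algorithm knows $\sigma$ and $w$ but neither $n$ nor $d$. Our time bounds are amortized, as are those in~\cite{Gag21}. Our data structures are heavier than the lookup tables used there, however, and we have not tried to make the constants small.

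\section{Previous bounds}
\label{sec:bounds}

Without the alphabetic constraint, the subject begins with the adaptive Huffman coders of Faller~\cite{Fal73}, Gallager~\cite{Gal78}, Knuth~\cite{Knu85} and Vitter~\cite{Vit87}. In 2004 Gagie~\cite{Gag04} replaced Huffman codes by Shannon codes and obtained about $H+1$ bits per character. Karpinski and Nekrich~\cite{KN09} and then Gagie and Nekrich~\cite{GN09} made that approach faster, reaching constant time per character. Their speed comes from canonical codes, which order the characters by codeword length and so are generally not alphabetic.

For a known distribution, Gilbert and Moore~\cite{GM59} showed in 1959 how to build an alphabetic code in which probability $p$ costs at most $\lceil\lg(1/p)\rceil+1$ bits. Gagie~\cite{Gag04} maintained such a code adaptively, with excess $O(\sigma\log n)$ and $O(H+1)$ amortized time per character. In 2009 Gagie and Nekrich~\cite[Sections 6 and 7 of the arXiv version]{GN09} rebuilt the code every $\Theta(\sigma)$ characters instead. This gives constant worst-case encoding time and $O(\log\log n)$ decoding time, with excess $O(\sigma^2\log n)$. They also showed that an adversary using only even characters can force $n(H+2)-o(n)$ bits even when the entropy is large.

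In 2018 Golin, Iacono, Langerman, Munro and Nekrich~\cite{GILMN18} used list maintenance to update the code locally, and encoded in constant time and $H+O(1)$ bits per character. In 2021 Gagie~\cite{Gag21} mixed the observed distribution with the uniform one, which keeps codewords short enough to decode by table lookup. His algorithm takes $O(n+\sigma\log n)$ total time and has excess $o(n)+O((\sigma\log\max(n,\sigma))^2)$. Table~\ref{tab:bounds} compares these results with ours.

\begin{table}[ht]
\begin{center}
\caption{Total excess over $n(H+2)$ bits and time per character, for $\sigma\le n$. The times in the fourth row require $\sigma\in O(n/\log n)$. Those in the first, fourth and fifth rows are amortized. We quote no decoding time for Golin et al.}
\label{tab:bounds}
\bigskip
\begin{tabular}{r|ccc}
authors & excess & encoding time & decoding time\\
\hline\\[-1.5ex]
Gagie~\cite{Gag04} & $O(\sigma\log n)$ & $O(H+1)$ & $O(H+1)$\\
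GN~\cite{GN09} & $O(\sigma^2\log n)$ & $O(1)$ & $O(\log\log n)$\\
GILMN~\cite{GILMN18} & $O(n)$ & $O(1)$ & --\\
Gagie~\cite{Gag21} & $o(n)+O(\sigma^2\log^2n)$ & $O(1)$ & $O(1)$\\
Theorem~\ref{thm:upper} & $O(\sigma)$ & $O(1)$ & $O(1)$
\end{tabular}
\end{center}
\end{table}

Several of our ingredients are old. Escape codewords for new characters are used in adaptive Huffman coding~\cite{Knu85}. Fitting them between Gilbert--Moore codewords is close in spirit to the joint treatment of keys and gaps in nearly optimal search trees~\cite{Meh77}. We raise a common divisor until rounded weights fit, as divisor methods of apportionment do~\cite{BY82}, and we revisit characters periodically, as in~\cite{GN09}. Our data structure uses list maintenance above groups of polylogarithmic size, as in~\cite{GILMN18}, and within groups it separates old partial sums from recent changes, as in~\cite{Die89,RRR01}. What is new is the weighting rule and its analysis, a way of maintaining the code that wastes almost no code space, and the additive term in the lower bound.

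\section{Algorithm}
\label{sec:algorithm}

We give each character seen so far an integer weight, reserve for it an interval of that length, and take its codeword from that interval. The encoder and decoder make the same deterministic changes after each character.

\subsection{Weights}
\label{sec:weights}

For real $x>0$, let $F(x)$ be $x$ minus the distance from $x$ to the nearest power of 2, with negative exponents allowed. Equivalently, $F(x)=\max(q,2x-2q)$ when $q$ is a power of 2 and $q\le x\le2q$. The function $F$ is continuous and non-decreasing, has slope at most 2, maps positive integers to positive integers, and satisfies
\[F(2x)=2F(x)\qquad\mbox{and}\qquad 2^{\lfloor\lg x\rfloor}\le F(x)\le x\,.\]
Its flat parts will bound the excess, and its sloping parts keep the weights from jumping.

Let $t$ be the number of characters processed so far, $d'$ the number of distinct ones, and $c_i$ the number of copies of $i$ among them. We call $i$ \emph{seen} if $c_i\ge1$ and \emph{frequent} if $c_i\ge100$. We keep an integer \emph{divisor} $\lambda$, initially 128, and let $U$ be the power of 2 with $U/2\le\lambda<U$. A seen character that is not frequent has weight $m_i=1$. To \emph{refresh} a frequent character $i$ is to set
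\[\lambda_i=\lambda\qquad\mbox{and}\qquad m_i=F(\lfloor c_iU/\lambda_i\rfloor)\,.\]
Let $M$ be the total weight of the seen characters. After coding a copy of $i$ we do the following.
\begin{enumerate}
\item Increment $c_i$. If $i$ is new, give it weight 1, and if it is now frequent, refresh it.
\item While $M+\lfloor d'/w\rfloor\ge U$: increment $\lambda$, double $U$ if now $\lambda=U$, and refresh every frequent $j$ for which $U/2^{\lfloor\lg c_j\rfloor}$ divides $\lambda$.
\end{enumerate}

We record some invariants, which hold whenever the loop's condition is tested. First, $c_i\le\lambda$. This is clear while $c_i\le100$. When a frequent character is about to be coded we have $m_i\le M<U$, which forces $c_i<\lambda_i\le\lambda$, so the inequality survives the increment of $c_i$.

For frequent $i$, therefore, $U/2^{\lfloor\lg c_i\rfloor}$ is an integer dividing $U/2$. Hence $i$ is refreshed whenever $U$ doubles, so $U/2\le\lambda_i\le\lambda$ and the formula for $m_i$ holds with the current $U$. Moreover $\lambda+1-\lambda_i\le U/2^{\lfloor\lg c_i\rfloor}<2U/c_i$. It follows that
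\begin{equation}
c_i\le\frac{c_i\,\mu}{\lambda_i}\le c_i+4\qquad\mbox{for frequent $i$ and real $\mu\in[\lambda,\lambda+1]$,}
\label{eq:stale}
\end{equation}
and that
\begin{equation}
c_i/100\le m_i\le2c_i\qquad\mbox{for seen $i$.}
\label{eq:weights}
\end{equation}
We increment $\lambda$ only when $\lambda<U\le M+d'\le3t$, so the loop terminates. Before the latest character we had $t-1\le100M<100U$. Thus
\begin{equation}
\lambda\le\max(128,3t)\qquad\mbox{and}\qquad t\le100U\,.
\label{eq:scale}
\end{equation}

\subsection{Codewords}
\label{sec:codewords}

The \emph{active} characters are the seen ones and a sentinel $\sigma+1$ of weight 1. Section~\ref{sec:intervals} shows how to maintain integers $P_i$ such that the intervals $[P_i,P_i+m_i)$ of the active characters are disjoint, appear in alphabetic order, and lie in
\begin{equation}
[0,\ M+1+\lfloor d'/w\rfloor)\,.
\label{eq:range}
\end{equation}
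When the loop ends, this range is contained in $[0,U)$. We identify the $\ell$-bit string with value $v$ with the interval $[vU/2^\ell,(v+1)U/2^\ell)$. Disjoint intervals, listed from left to right, then correspond to prefix-free strings in lexicographic order.

For a seen character $i$, let $u=2^{\lfloor\lg m_i\rfloor-1}$ and let $Q$ be the least multiple of $u$ that is \emph{strictly} greater than $P_i$. The codeword of $i$ is $[Q,Q+u)$, which lies in $i$'s interval because $Q+u\le P_i+2u\le P_i+m_i$. Its length is $\lg U-\lfloor\lg m_i\rfloor+1\le\lg\lambda+2$. If $i$ is frequent then $m_i\ge2^{\lfloor\lg(c_iU/\lambda)\rfloor}$, so the length is at most
\begin{equation}
\lceil\lg(\lambda/c_i)\rceil+1\,.
\label{eq:length}
\end{equation}

Since $Q$ is a multiple of $1/2$, the interval $[P_i,P_i+1/2)$ is unused for every active $i$. We call it the \emph{escape} of $i$. It has $\lg U+1\le\lg\lambda+2$ bits. Escapes let us code the unseen characters without giving them weights of their own.

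For an unseen character $x$, let $b$ be the least active character above $x$ and let $a$ be the greatest seen character below $x$, or 0 if there is none. Let $r=\lfloor\lg(\sigma/(d'+1))\rfloor\ge0$. For an integer $v\ge0$ put $j=\lfloor\lg(v/2^r+1)\rfloor$, and let $\gamma_r(v)$ be $1^j0$ followed by the $(r+j)$-bit representation of $v-(2^j-1)2^r$. This is an exponential Golomb code~\cite{Teu78}, and it is prefix-free and alphabetic. The codeword of $x$ is the escape of $b$ followed by a \emph{suffix}:
\begin{itemize}
\item if $x-a\le b-x$, a 0 and then $\gamma_r(x-a-1)$;
\item otherwise, a 1 and then the bitwise complement of $\gamma_r(b-x-1)$.
\end{itemize}
Complementing a prefix-free code reverses its order, so the suffixes between $a$ and $b$ increase with $x$. The escape of $b$ comes after the codeword of $a$ and before that of $b$, when these exist. Hence the whole code is prefix-free and alphabetic.

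The decoder interprets the next $\lg U+1$ bits, padded if necessary, as a multiple $y$ of $1/2$ in $[0,U)$. It \emph{searches} for the active character $i$ whose interval contains $\lfloor y\rfloor$. If $y\ne P_i$ then the character is $i$, whose codeword length it can compute. If $y=P_i$ then it decodes a suffix with $b=i$, taking $a$ from a sorted doubly-linked list of 0 and the active characters. Bits beyond the end of the codeword do not affect the outcome.

To find $a$ and $b$, the encoder keeps a perfect binary tree with $2^{\lceil\lg(\sigma+2)\rceil}$ leaves, numbered from 0. A node is marked if it has 0 or an active character among its leaves. From an unseen $x$ the encoder climbs to the highest unmarked ancestor, at height $\eta\ge0$ say. That node's sibling is marked, and descending in it leads to $a$ or $b$; the list gives the other. The encoder then marks the $\eta+1$ nodes it climbed through. All this takes $O(\eta+1)$ time.

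\subsection{Intervals}
\label{sec:intervals}

An \emph{update} changes a weight by 1 or inserts a new character with weight 1. We carry out each refresh as a sequence of updates. We use two known tools.
\begin{itemize}
\item P\u{a}tra\c{s}cu and Thorup~\cite{PT14} maintain a set of $w^{O(1)}$ integers of $O(w)$ bits, deterministically, with constant-time insertion, deletion, predecessor, rank and select. We call this a \emph{small set}.
\item Itai, Konheim and Rodeh~\cite{IKR81} maintain a list of at most $N/2$ items in order in an array of $N$ slots, starting with the items evenly spread. An insertion next to a given item rearranges only a \emph{window} of consecutive slots containing that item. Over all insertions, the total time and the total number of slots in the windows are $O(N\log^2N)$.
\end{itemize}

Let $s=w^4$ and $h=100w^5$. We partition the active characters into \emph{groups} of consecutive ones, and each character points to its group. At first there is one group, and a new character joins the group of its active successor. The intervals in a group are contiguous. Thus $P_i$ is the \emph{start} of $i$'s group plus the \emph{offset} of $i$, which is the total weight of the smaller characters in that group.

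\paragraph{Offsets.}
Within a group we write $m_i=f_i+g_i$ and keep the pairs $(i,j)$ with $1\le j\le g_i$, ordered lexicographically, in a small set $T$. A new character has $f_i=0$, and updates change only $g_i$. After every $h$ updates to the group we \emph{clean} it. We reset $g_i$ to $\min(m_i,3h)$ and $f_i$ to $m_i-g_i$, and call $i$ \emph{large} if $f_i>0$. We record the large characters and their current offsets in small sets, and for each large $i$ we record the sum $A_i$ of the $f_j$ with $j\le i$ in the group. Until the next cleaning, $g_i\ge2h$ if $i$ is large and $g_i=m_i$ otherwise.

The offset of $i$ is the number of pairs before $(i,1)$ plus $A_j$, where $j$ is the last large character before $i$, if any. We can also find in constant time the character covering a given offset $y$. The recorded offsets are more than $3h$ apart and each is within $h$ of its current value. Hence a predecessor query among them leaves only three candidates for the last large $i$ whose current offset is at most $y$. If that $i$ covers $y$, we are done. Otherwise the answer is the first component of the pair of rank $y-A_i$ in $T$, counting from 0 and taking $A_i=0$ if there is no such $i$.

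If $|T|>12h^2$ after a cleaning, we \emph{split} the group. The size of $T$ changes by at most $h$ from one cleaning to the next, and each character has at most $3h$ pairs. We can therefore cut the group into two new groups with between $3h^2$ and $10h^2$ pairs each, and we build both from scratch. Each new group has at least $h$ characters, and must receive at least $h^2$ updates before it is split in turn.

\paragraph{Starts.}
While there is only one group its start is 0, and (\ref{eq:range}) holds. From the first split onwards we work in \emph{rounds}. A round that begins with $G$ groups, of total weight $W$, lasts for $Gs$ updates. Let $Z=\lceil W/G\rceil$. At the beginning of the round, a group of weight $X$ receives $\lceil X/Z\rceil$ \emph{tokens}, whose \emph{sizes} are integers in $[0,Z]$ summing to $X$. There are at most $2G$ tokens. We store them in the order of their groups in an array of $N$ slots, where $N$ is a power of 2 with $20G\le N<40G$.

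A slot has length $s$ plus the size of its token, or just $s$ if it is empty. We lay the slots end to end from position 0, so their total length is $W+Ns$. A group starts where the slot of its first token starts. A token's \emph{capacity} is its size plus $s$, and a group's capacity is the sum over its tokens. We keep each group's weight at most its capacity, so the group ends no later than the next one starts.

To \emph{divide} a token is to insert a new token immediately before it and share the old size between the two. This adds $s$ to their combined capacity. It leaves the total length of the rearranged window unchanged, so no slot outside the window moves. We divide tokens in two situations.
\begin{itemize}
\item When an update makes a group's weight exceed its capacity, we divide its first token, giving the new one size 0.
\item When a group splits into parts with weights $X_1$ and $X_2$, we take the first of its tokens at which the cumulative capacity reaches $X_1$. Suppose this token has size $\beta$ and those before it have capacity $X_1-\alpha$. We divide it, giving the new token size $\min(\alpha,\beta)$, and assign the new token and those before it to the left part. Since $\alpha\le\beta+s$, the left part's capacity lies in $[X_1,X_1+s]$. The total has grown by $s$, so the right part's capacity is at least $X_2$.
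\end{itemize}

A round has at most $G+Gs/h^2\le2G$ splits, so at most $5G$ groups exist during it. Two divisions of the first kind in the same group are at least $s$ updates to that group apart, so there are at most $5G+G$ of them. There are thus never more than $10G\le N/2$ tokens, as required. Finally, $W\le M+1+Gs$ throughout the round and $G\le(d'+1)/h\le2d'/h$, so
\[W+Ns\ \le\ M+1+41Gs\ \le\ M+1+d'/w\,.\]
As the left side is an integer, this proves (\ref{eq:range}).

\paragraph{Searches.}
Each group keeps its weight, its capacity and a doubly-linked list of its tokens, and each token points to its group. Each slot stores its position and points to the last token at or before it, if any. With $z=\lceil(Z+s)/w^2\rceil$, a table stores for each multiple of $z$ below $W+Ns$ the slot containing it. A division changes slot data and table entries only inside its window, since the window's last token remains its last token.

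To search for $y$ we look up $z\lfloor y/z\rfloor$ and $z\lfloor y/z\rfloor+z$, follow the pointers to at most two groups, and test whether either covers $y$. If the group covering $y$ has weight at least $z$ then it covers one of these two points, so we succeed. If we fail, we call the search \emph{slow} and find the slot containing $y$ by binary search, in $O(w)$ time. Either way we finish inside the group in constant time.

\section{Analysis}
\label{sec:analysis}

Until we state the theorems, let $d$ be the exact number of distinct characters in $S$. We bound the suffixes, the rest of the encoding and the running time in turn, and then prove the lower bound.

\subsection{Suffixes}

Consider the first occurrence of $x$, with $r$, $j$ and $\eta$ as in Section~\ref{sec:codewords}. Its suffix has $r+2j+2$ bits. The ancestor of $x$ at height $\eta+1$ is already marked, so $\min(x-a,b-x)<2^{\eta+1}$ and hence $j\le\max(\eta+1-r,0)$. That is, $j$ is at most the number of nodes of height at least $r$ that $x$ causes to be marked.

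We always have $r\ge r^*=\lfloor\lg(\sigma/d)\rfloor$. The tree has $O(\sigma/2^{r^*})=O(d)$ nodes of height at least $r^*$ and each is marked at most once, so the values of $j$ sum to $O(d)$. The values of $r$ sum to at most $\lg(\sigma^d/d!)\le d\lg(e\sigma/d)$. The suffixes therefore take at most
\begin{equation}
d\lg(\sigma/d)+O(d)
\label{eq:suffixes}
\end{equation}
bits. Likewise the values of $\eta+1$ sum to at most $dr^*+O(d)$.

\subsection{The rest of the encoding}

We keep an account $C_i$ for each seen character $i$. We charge it for every bit used to code $i$, except the suffix. We also charge it $(m_i/U)\lg e$ each time $\lambda$ is incremented, using the values of $m_i$ and $U$ just before the increment. The second kind of charge makes $i$ pay for the code space it occupies, which lets us bound each account separately.

For real $c,\mu>0$ and integer $k$, define
\begin{align*}
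B(c,\mu)&=c\lg(e\mu/c)+2c\,,\\
L_k(c,\mu)&=(k+2)\,c+2^{-k}\mu\lg e\,,\\
\psi(c,\mu)&=\min\Bigl(B(c,\mu)+\lg e,\ \min_kL_k(c,\mu)\Bigr)\,.
\end{align*}
We call the numbers $\theta_k=2^{-k}\mu$ the \emph{thresholds} of $\mu$. Direct calculation gives
\[L_k(c,\mu)-B(c,\mu)=\Delta(c,\theta_k)\lg e\,,\qquad\mbox{where }\Delta(c,\theta)=c\ln(c/\theta)-c+\theta\,.\]
Applying $\ln x\le x-1$ with $x=\sqrt{\theta/c}$ and with $x=c/\theta$ shows that
\[\bigl(\sqrt c-\sqrt\theta\bigr)^2\le\Delta(c,\theta)\le(c-\theta)^2/\theta\,.\]
In particular $B\le\psi\le B+\lg e$. For $c\ge100$ we get two further facts.
\begin{enumerate}
\item[(a)] If $\psi(c,\mu)=L_k(c,\mu)$ then $0.81c\le\theta_k\le1.21c$. Indeed $\Delta(c,\theta_k)\le1$, so $|\sqrt c-\sqrt{\theta_k}|\le1\le\sqrt c/10$.
\item[(b)] If $\psi(c,\mu)=B(c,\mu)+\lg e$ then every threshold is more than 8 away from $c$. Otherwise some $k$ would have $\Delta(c,\theta_k)\le64/92<1$.
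\end{enumerate}
We claim that once $i$ is frequent, $C_i-\psi(c_i,\lambda)$ never increases. There are two events to consider, and we write $c$ for the value of $c_i\ge100$ before the event.

\paragraph{An occurrence of $i$.}
Let $\ell$ be the length of the codeword, and let $\phi$ be a function attaining the minimum that defines $\psi(c+1,\lambda)$. Since $\psi(c,\lambda)\le\phi(c,\lambda)$, it suffices to show that $\ell\le\phi(c+1,\lambda)-\phi(c,\lambda)$.

If $\phi=L_k$, this difference is $k+2$. By (a), $2^{-k}\lambda\le1.21(c+1)\le2c$. Thus $\lg(\lambda/c)\le k+1$, and $\ell\le k+2$ by (\ref{eq:length}).

If $\phi=B+\lg e$ then, by (b), no threshold of $\lambda$ lies in $[c,c+1]$. Hence $\lg(\lambda/c)$ and $\lg(\lambda/(c+1))$ have the same ceiling, and (\ref{eq:length}) gives
\[\ell\ \le\ \lg\frac{\lambda}{c+1}+2\ \le\ \int_c^{c+1}\Bigl(\lg\frac\lambda x+2\Bigr)\,dx\ =\ \phi(c+1,\lambda)-\phi(c,\lambda)\,.\]

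\paragraph{An increment of $\lambda$.}
On $[\lambda,\lambda+1]$ the function $\psi(c,\cdot)$ is, by (a), the minimum of finitely many smooth functions. Its increase is therefore the integral of its derivative, which almost everywhere equals the derivative of a function attaining the minimum. So it suffices to show that $\partial\phi/\partial\mu\ge(m_i/U)\lg e$ whenever $\mu\in[\lambda,\lambda+1]$ and $\phi$ attains the minimum at $(c,\mu)$. Put $c'=c\mu/\lambda_i$. Then $c\le c'\le c+4$ by (\ref{eq:stale}) and, since $U$ is a power of 2,
\[m_i/U\ \le\ F(cU/\lambda_i)/U\ =\ F(c'/\mu)\,.\]

If $\phi=L_k$, the derivative is $2^{-k}\lg e$. By (a), $c'\le1.04c\le\frac32\theta_k$. Hence $F(c'/\mu)\le F(\frac32\cdot2^{-k})=2^{-k}$.

If $\phi=B+\lg e$, the derivative is $(c/\mu)\lg e$. By (b), every threshold is more than 4 away from $c'$, so every power of 2 is more than $4/\mu$ away from $c'/\mu$. Hence $F(c'/\mu)\le(c'-4)/\mu\le c/\mu$. This proves the claim.

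\paragraph{Adding up.}
Before $i$ is frequent, an occurrence costs $C_i$ at most $\lg\lambda+2$, and an increment costs it
\[\frac{\lg e}{U}\le\frac{\lg e}{\lambda+1}\le\lg\frac{\lambda+1}{\lambda}\,.\]
By induction, $C_i\le c_i(\lg\lambda+2)=B(c_i,\lambda)+c_i\lg(c_i/e)$ up to and including the moment $c_i$ reaches 100. During that period, then, $C_i\le\psi(c_i,\lambda)+O(1)$, and by the claim this remains true afterwards. If $\Lambda$ is the final value of $\lambda$, we end with
\begin{equation}
\sum_iC_i\ \le\ \sum_iB(\occ(i,S),\Lambda)+O(d)\ =\ n(H+2)+n\lg(e\Lambda/n)+O(d)\,,
\label{eq:accounts}
\end{equation}
where the sums range over the characters occurring in $S$.

We increment $\lambda$ only when $M\ge U-d/w$, so each increment charges the accounts at least $(1-d/(wU))\lg e$ in total. By (\ref{eq:scale}), $U$ takes $O(w)$ values, and there are at most $U/2$ increments for each of them. The $\Lambda-128$ increments thus contribute at least $\Lambda\lg e-O(d)$ to the left side of (\ref{eq:accounts}). Since $n\lg(e\Lambda/n)\le\Lambda\lg e$, again by $\ln x\le x-1$, the number of bits outside the suffixes is at most
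\begin{equation}
n(H+2)+O(d)\,.
\label{eq:rest}
\end{equation}

\subsection{Time}

\paragraph{Refreshes and updates.}
We keep the frequent characters in lists indexed by $k=\lfloor\lg c_i\rfloor$. If $2^\nu$ is the largest power of 2 dividing $\lambda$, the loop visits only the $\nu$ lists with $\lg U-\nu\le k<\lg U$. These values of $\nu$ sum to $O(\Lambda)=O(n)$. While $U$ is fixed, list $k$ is visited at most $2^{k-1}$ times, so a character whose count ends that period at $c$ is refreshed by the loop at most $c$ times. By (\ref{eq:scale}) that makes $O(U)$ refreshes in the period and $O(n)$ overall.

A refresh in step 1 raises a weight by at most 200 the first time and, as $U/\lambda\le2$, by at most 4 later. A refresh in the loop can raise a weight only when $U$ doubles, and then the weights rise by at most $2t=O(U)$ in total, by (\ref{eq:weights}) and (\ref{eq:scale}). The increases thus sum to $O(n)$. The decreases sum to no more than the increases, so there are $O(n)$ updates.

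\paragraph{Groups.}
A cleaning touches only the $O(|T|/h)=O(h)$ large characters and the characters updated since the last cleaning. It changes each $g_i$ by at most the number of updates to $i$ since then, so it takes $O(h)$ time. Building the two new groups in a split takes $O(h^2)$ time. Both costs are constant per update.

\paragraph{Rounds.}
A slot has length at most $Z+s\le zw^2$, so it contains $O(w^2)$ multiples of $z$. Setting up a round therefore takes $O(Gw^2)$ time, and all its divisions take $O(w^2N\log^2N)=O(Gs)$ time.

When a group splits, we find the token to divide by scanning the group's tokens from both ends in lockstep; the scan from the right uses the group's known capacity. We reuse the group's record for the part with more tokens and redirect only the other part's tokens. This takes time proportional to the smaller number of tokens. To bound the total, consider the sum of $\kappa\lg\kappa$ over the groups, where $\kappa$ is a group's number of tokens. It is non-negative, starts at $O(N\log N)$, rises by $O(\log N)$ per division, and falls by at least that smaller number when a group's tokens are separated. The total is therefore $O(N\log N)$.

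A round thus takes $O(Gs)$ time. A complete round has $Gs$ updates to pay for this, and for the last round $Gs\le(d+1)s/h=O(d)$.

\paragraph{Slow searches.}
Fix $j$ and consider the rounds that begin with $2^j\le G<2^{j+1}$. Groups are never merged, so only $O(2^j)$ different groups exist during all these rounds together. Since $W\le2n+1$, in these rounds $z=O(n/(2^jw^2)+w^2)$.

A slow search ends in a group of weight less than $z$. By (\ref{eq:weights}), the counts of that group's characters sum to less than $100z$. That sum never decreases, and it increases after every search that ends in the group; this includes a search for an escape, since the new character joins the group. Each group therefore has $O(n/(2^jw^2)+w^2)$ slow searches in these rounds, and together they take $O(n/w+2^jw^3)$ time. There are $O(w)$ values of $j$, all with $2^j\le(d+1)/h$, so slow searches take $O(n)$ time overall.

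\medskip

The encoder spends $O(d\log(2\sigma/d))$ time in the marked tree. Arrays of size $O(\sigma)$ can be initialized lazily in constant time~\cite[Exercise 2.12]{AHU74}. Everything else takes constant time per character, using constant-time most-significant-bit computation~\cite{FW93}.

The expression $x\lg(\sigma/x)+2x$ increases for $0<x\le\sigma$, so our bounds remain valid when $d\le\sigma$ is only an upper bound on the number of distinct characters. Combining them with (\ref{eq:suffixes}) and (\ref{eq:rest}) gives the main result.

\begin{theorem}
\label{thm:upper}
On a word-RAM with $\Omega(\log(n+\sigma))$-bit words, our deterministic algorithm for adaptive alphabetic prefix-free coding encodes any $S[1..n]$ over $\{1,\ldots,\sigma\}$ with at most $d\le\min(n,\sigma)$ distinct characters in at most
\[n(H+2)+d\lg(\sigma/d)+O(d)\]
bits, and encodes and decodes it in $O(n+d\log(2\sigma/d))$ total time. In particular, it always uses at most $n(H+2)+O(\sigma)$ bits and $O(n+\sigma)$ time.
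\end{theorem}

\subsection{Lower bound}

We refine Gagie and Nekrich's~\cite{GN09} adversary. Fix a deterministic algorithm and let $\sigma\ge3$. There are $E=\lfloor(\sigma-1)/2\rfloor\ge\sigma/4$ even characters smaller than $\sigma$. Suppose first that $1\le d\le\min(n,E)$.

In each of the first $d$ steps, the adversary takes an unused one of these characters with the longest current codeword. By Kraft's inequality these steps cost at least
\[\lg\bigl(E(E-1)\cdots(E-d+1)\bigr)\ \ge\ \frac dE\lg(E!)\ \ge\ d\lg\frac Ee\ \ge\ d\lg\sigma-4d\]
bits. Let the chosen characters be $x_1<\cdots<x_d$. Choose $k_1\le\cdots\le k_d$, each equal to $\lfloor\lg d\rfloor$ or $\lceil\lg d\rceil$, with $\sum_j2^{-k_j}=1$.

Every alphabetic prefix-free code for $\{1,\ldots,\sigma\}$ gives some $x_j$ at least $k_j+2$ bits. To see this, suppose not, and view the codewords as dyadic subintervals of $[0,1)$. Both endpoints of $x_j$'s interval are then multiples of $u_j=2^{-k_j-1}$. Let $q_j=\sum_{i\le j}2^{-k_i}$, with $q_0=0$. We show by induction that $x_j$'s interval ends at or after $q_j$. The odd character $x_j-1$ has a non-empty interval that precedes $x_j$'s and, if $j>1$, follows $x_{j-1}$'s. So $x_j$'s interval starts strictly after $q_{j-1}$. As the $k_i$ are non-decreasing, $q_{j-1}$ is a multiple of $u_j$. The interval thus starts at or after $q_{j-1}+u_j$ and ends at or after $q_{j-1}+2u_j=q_j$. But $q_d=1$, which leaves no room for the character $x_d+1$.

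In each of the remaining $n-d$ steps, the adversary takes an $x_j$ whose current codeword has at least $k_j+2$ bits. Gibbs' inequality gives $\sum_j\occ(x_j,S)\,k_j\ge nH$, and each $k_j+2\le\lg d+3$. The encoding's length is therefore at least
\[d\lg\sigma-4d+\sum_{j=1}^d(\occ(x_j,S)-1)(k_j+2)\ \ge\ n(H+2)+d\lg(\sigma/d)-7d\,.\]
If $E<d\le\min(n,\sigma)$, the adversary uses $E$ in place of $d$. This suffices because $x\lg(\sigma/x)-7x$ decreases for $x\ge\sigma/4$. We have proved the following, with no restriction on running time.

\begin{theorem}
\label{thm:lower}
Let $\sigma\ge3$ and $1\le d\le\min(n,\sigma)$. Every deterministic algorithm for adaptive alphabetic prefix-free coding uses at least
\[n(H+2)+d\lg(\sigma/d)-7d\]
bits on some $S[1..n]$ over $\{1,\ldots,\sigma\}$ with at most $d$ distinct characters.
\end{theorem}

\noindent
For $\sigma\ge256$, taking $d=\min(n,\lfloor\sigma/256\rfloor)$ forces an excess of at least $d$. The optimal worst-case excess of deterministic algorithms is therefore $\Theta(\sigma)$ whenever $256\le\sigma\le n$. It also follows that, as $n$ grows, a deterministic algorithm can guarantee $H+2+o(1)$ bits per character on all strings if and only if $\sigma\in o(n)$. Theorem~\ref{thm:upper} gives that guarantee throughout this range, with constant amortized time per character.

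\end{document}
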